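# THE EXACT MOMENT THRESHOLD FOR LIMIT LAWS IN PEAK ESTIMATION WITH RANDOM DESIGN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the location θ and the size $m(\theta)$ of a nondegenerate peak of $m(x)=E(Y\mid X=x)$. Both $m$ and the design density are three times continuously differentiable near θ, and the conditional variance is continuous and positive at θ. Ziegler (2004) proved joint asymptotic normality of kernel estimators, at the rates $n^{-2/7}$ and $n^{-3/7}$, when $Y$ has a moment of order greater than $7/3$. We show that the exponent $7/3$ is a barrier for all procedures.

If $P(|Y|>t)=o(t^{-7/3})$, the normal limit persists for smooth, even, compactly supported kernels, and asymptotically exact confidence intervals exist. If $o$ is replaced by $O$, the rates are still attained. However, for every estimator of θ or $m(\theta)$ there is then a fixed distribution, with uniform design and conditional variance 1, under which the error normalized at that rate has no limit law. Nor can intervals with length of that order have coverage converging to a limit above $1/2$ under every such distribution. No regularity or uniformity is required of the procedures. For the value of a $k$ times continuously differentiable regression function at a point, $k\ge2$, the corresponding threshold is $2+1/k$.

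**AMS Subject Classification:** 62G08, 62G15, 62G20.

**Key words and phrases:** Nonparametric regression, random design, mode, moment conditions, confidence intervals, Baire category, analytic continuation.

## 1. INTRODUCTION

Suppose that $n$ independent copies of a pair $(X,Y)$ are observed, where $X$ has a density $g$, and that the regression function

$$m(x):=E(Y\mid X=x)$$

has a unique largest peak, with *location* θ and *size* $M:=m(\theta)$. The conditional law of the error $Y-m(X)$ may depend on $X$. We ask how much integrability of $Y$ is needed before any estimator of θ or $M$ can have a limit distribution at the optimal rate.

Kernel estimation of a mode goes back to Parzen (1962). Müller (1989) obtained the joint limit law of estimated location and size for fixed designs, and Ziegler (2003), (2004) treated random designs. Ziegler assumes three local derivatives and continuity of the conditional variance at θ. For bandwidths of order $v_n$ he also assumes

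$$E|Y|^{2+p}<\infty\quad\text{and}\quad n^pv_n^{2+p}\to\infty. \tag{1}$$

At the optimal order $v_n=n^{-1/7}$ this means $p>1/3$. For estimating $m$ at a point from $k$ derivatives, his Theorem 3.3 requires $p>1/k$.

Condition (1) has the form of a Lyapunov condition. One might therefore expect that truncation, studentization or resampling would reduce it to a second moment, which is all the $t$-interval for a mean needs. Our main result (Theorems 3.7 and 3.8, Corollary 3.9) is that this cannot be done. In Ziegler's model, and at his optimal rates, $p>1/3$ can be improved to $p\ge1/3$, and no estimator permits a smaller $p$. The same holds for confidence intervals with an asymptotic level above $1/2$. The rates themselves need only two moments.

The lower bounds known to us are of two other kinds. Minimax bounds for peaks (Tsybakov (1990), Akhavan et al. (2022)) determine rates, and so do not detect this threshold. The results of Bahadur and Savage (1956), Lehmann and Loh (1990) and Romano (2004) on means, and those of Low (1997) and Pfanzagl (2000) on nonparametric functionals, concern validity that is uniform, or locally uniform, in the distribution. Here convergence is demanded only under each fixed distribution, as in Ziegler's theorems, and the conditional variance is known.

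The proof combines three classical ideas. Bahadur and Savage (1956) changed a mean by outliers too rare to be observed. A known variance forbids this, except for a small multiple of such a perturbation. We reach the full perturbation by analytic continuation, in the spirit of Linnik's (1968) theory of similar tests. Finally, a category argument (compare Le Cam and Schwartz (1960)) replaces perturbations depending on $n$ by one fixed distribution.

Section 2 fixes the model and the properties to be studied. Section 3 gives the positive result and an explicit example, and then the lower bounds. The standard facts that we use are stated in the Appendix.

## 2. FRAMEWORK

Let $I$ be a compact interval contained in the interior of a compact interval $J$, and put $\sigma^2(x):=\operatorname{Var}(Y\mid X=x)$. We denote by $\mathcal P$ the set of laws of $(X,Y)$ with $EY^2<\infty$ such that:

- $m$ is bounded on $J$, and $g$ is bounded away from zero and infinity on $J$;
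- there is an interior point θ of $I$ with $m(\theta)>\sup\{m(x):x\in J,\ |x-\theta|>\varepsilon\}$ for all $\varepsilon>0$;
- $m$ and $g$ are $C^3$ near θ, $m''(\theta)<0$, and $\sigma^2$ is continuous and positive at θ.

This is the model of Ziegler (2004) without (1), with θ taken interior to $I$ and $\sigma^2(\theta)>0$.

Let $K_1,K_2$ be even $C^4$ functions with integral 1 and support in $[-1,1]$, where $K_1\ge0$ and $\int z^2K_2(z)\,dz=0$. For $l=1,2$ put

$$\hat m_l(x):=\frac{\sum_iY_iK_l((x-X_i)/h_l)}{\sum_iK_l((x-X_i)/h_l)},\qquad h_l:=S_{l,n}\,n^{-1/7},$$

where $S_{l,n}$ is a statistic converging in probability to a constant $s_l>0$. Let $\hat\theta$ be the smallest maximizer of $\hat m_1$ on $I$, and let $\hat M:=\hat m_2(\hat\theta)$. If a denominator vanishes, an event of probability $o(1)$, the estimators are defined arbitrarily. The constants in the limit law are

$$\mu:=-\frac12\left[\frac{m'''(\theta)}{m''(\theta)}+2\frac{g'(\theta)}{g(\theta)}\right]\int z^2K_1(z)\,dz,$$

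$$\sigma_1^2:=\frac{\sigma^2(\theta)\int (K_1')^2}{g(\theta)\,m''(\theta)^2},\qquad \sigma_2^2:=\frac{\sigma^2(\theta)\int K_2^2}{g(\theta)}.$$

**The submodel for the lower bounds.** Fix an integer $k\ge2$ and an arbitrarily small $\eta>0$. Put

$$q:=2+1/k,\qquad v=v_n:=n^{-1/(2k+1)},\qquad m_0(x):=-x^2,$$

and $\|f\|_k:=\max_{0\le j\le k}\sup_{[-1,1]}|f^{(j)}|$. Let $\mathcal Q=\mathcal Q(k,\eta)$ consist of the laws $P$ under which $X$ is uniform on $[-1,1]$, the regression function $m_P$ is in $C^k[-1,1]$, and

$$\|m_P-m_0\|_k\le\tfrac14,\qquad \sigma^2\equiv1,\qquad \sup_{t\ge3}t^qP(|Y|>t)\le\eta. \tag{2}$$

On $\mathcal Q$ we have $|m|\le5/4$, $-9/4\le m''\le-7/4$ and $|\theta|\le1/8$, and all moments of order less than $q$ are finite. After an affine change of scale we may take $I=[-\frac12,\frac12]$. We also take $J=[-1,1]$, so that $\mathcal Q(3,\eta)\subset\mathcal P$.

We consider the following functionals ψ with rates $r_n$:

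$$(\psi,r_n)=(\theta,v^{k-1})\ \text{ or }\ (M,v^k)\quad(k\ge3),\qquad(\psi,r_n)=(m(0),v^k)\quad(k\ge2). \tag{3}$$

**Some properties of procedures.** An estimator $T_n$, or an endpoint of a closed interval $C_n$, is any measurable function of the sample and of an independent randomizing variable. The law of that variable is included in the notation $P^n$, also when $P$ is a complex measure. We say that at the law $P$:

- $T_n$ *has property* (L) if $(T_n-\psi(P))/r_n$ converges in distribution;
- $T_n$ *has property* (N) if the laws of $(T_n-\psi(P))/r_n$ are tight and all their limit points are normal, point masses included;
- $C_n$ *has property* (E) if its length $|C_n|$ is $O_P(r_n)$ and $P^n(\psi(P)\in C_n)$ converges to a number greater than $1/2$.

All limits may depend on $P$ in any way. Property (N) covers asymptotic normality with centering and scaling constants of order $O(r_n)$ that depend on both $n$ and $P$. Property (E) covers asymptotically exact studentized and bootstrap intervals of length $O_P(r_n)$.

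## 3. LIMIT LAWS AND THE TAIL OF THE RESPONSE

Up to and including Example 3.3 we take $k=3$, so that $v=n^{-1/7}$. Our first statement follows the linearization in Ziegler (2004). We give the proof to show that it uses only two moments. For a compactly supported $C^1$ function $L$ put

$$W_n^L(s):=\frac1{\sqrt{nv}}\sum_{i=1}^n\left\{(Y_i-M)L\Big(\frac{\theta-X_i}{sv}\Big)-E\Big[(Y-M)L\Big(\frac{\theta-X}{sv}\Big)\Big]\right\}.$$

**PROPOSITION 3.1.** *For every $P\in\mathcal P$,*

$$\begin{aligned}\sqrt{nh_1^3}\,(\hat\theta-\theta)&=s_1^{7/2}\mu-\frac{W_n^{K_1'}(s_1)}{\sqrt{s_1}\,g(\theta)m''(\theta)}+o_P(1),\\ \sqrt{nh_2}\,(\hat M-M)&=\frac{W_n^{K_2}(s_2)}{\sqrt{s_2}\,g(\theta)}+o_P(1).\end{aligned} \tag{4}$$

*Moreover, $\hat\theta-\theta=O_P(n^{-2/7})$ and $\hat M-M=O_P(n^{-3/7})$.*

**Proof.** Drop the index $l$ and put $K_h:=K(\cdot/h)/h$ and $f:=(m-M)g$. Then $\hat m-M=\hat f/\hat g$, where

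$$\hat f(x):=\frac1n\sum_i(Y_i-M)K_h(x-X_i),\qquad\hat g(x):=\frac1n\sum_iK_h(x-X_i).$$

By Lemma A3 and integration by parts, for $j\le3$,

$$\sup_x|(\hat f-f*K_h)^{(j)}(x)|+\sup_x|(\hat g-g*K_h)^{(j)}(x)|\le O_P(n^{-1/2})\,h^{-1-j}, \tag{5}$$

where the $O_P$ term does not depend on $h$. For $h=h_l$ and $j\le2$ the bound is $o_P(1)$. Hence $\hat m_l$, $\hat g$ and their first two derivatives are uniformly consistent near θ.

Uniformly on $I$, the value $\hat m_1(x)$ is within $o_P(1)$ of an average of $m$ over $[x-h_1,x+h_1]$ with nonnegative weights. Thus $\hat\theta\to\theta$ in probability, and

$$\hat\theta-\theta=-\hat m_1'(\theta)/(m''(\theta)+o_P(1)). \tag{6}$$

Since $\sigma^2$ is bounded near θ, we have $EW_n^L(s)^2\le C$ and $E(W_n^L(s)-W_n^L(s'))^2\le C(s-s')^2$ for large $n$ and for $s,s'$ in a compact subset of $(0,\infty)$. By Theorem 12.3 of Billingsley (1968) the processes $W_n^L$ are tight. Therefore $W_n^L(S_{l,n})=W_n^L(s_l)+o_P(1)=O_P(1)$.

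Now $f(\theta)=f'(\theta)=0$, the kernel is even, and $(nv)^{-1/2}=v^3$. With $\kappa:=\int z^2K(z)\,dz$, Taylor's formula gives

$$\hat f(\theta)=\tfrac12\kappa h^2f''(\theta)+v^3s^{-1}W_n^K(s)+o_P(v^3),$$

$$\hat f'(\theta)=\tfrac12\kappa h^2f'''(\theta)+v^2s^{-2}W_n^{K'}(s)+o_P(v^2).$$

At θ we have $f''=m''g$ and $f'''=m'''g+3m''g'$. Inserting the expansions into $\hat m'=\hat f'/\hat g-\hat f\hat g'/\hat g^2$ and using (6), we obtain the first line of (4).

They also give $\hat m_2'(\theta)=O_P(v^2)$, so that $\hat m_2(\hat\theta)-\hat m_2(\theta)=O_P(v^4)$. Since $\kappa=0$ for $K_2$, the second line follows. ∎

**THEOREM 3.2.** *Let $P\in\mathcal P$ satisfy*

$$P(|Y|>t)=o(t^{-7/3})\qquad(t\to\infty). \tag{7}$$

*Then the left-hand sides of* (4) *converge jointly to independent variables with laws $N(s_1^{7/2}\mu,\sigma_1^2)$ and $N(0,\sigma_2^2)$. There are estimators $\hat\mu,\hat\sigma_1,\hat\sigma_2$ that are consistent under all such $P$. Consequently, if $S_{l,n}\equiv1$ and $z$ is the normal $(1-\alpha/2)$-quantile, the intervals*

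$$\hat\theta-n^{-2/7}\hat\mu\pm z\,n^{-2/7}\hat\sigma_1\qquad\text{and}\qquad\hat M\pm z\,n^{-3/7}\hat\sigma_2$$

*each have coverage tending to $1-\alpha$.*

**Proof.** The variance of $W_n^L(s)$ tends to $s\,\sigma^2(\theta)g(\theta)\int L^2$. The covariance of the two sums in (4) tends to zero, because $K_1'$ is odd and $K_2$ is even.

Each summand is bounded by $Cv^3(1+|Y_i|)$, and (7) gives $E(Y^2;|Y|>t)=o(t^{-1/3})$. Every Lindeberg sum is therefore at most

$$Cnv^6\,E(Y^2;|Y|>cv^{-3})=v^{-1}o(v)=o(1)$$

with some $c>0$. The limit law follows from (4).

For the constants, use $K_1$ with the pilot bandwidth $h=n^{-1/9}$. Then (5) is $o_P(1)$ for $j\le3$. Evaluation at $\hat\theta$ yields consistent estimators of $g,g',m,m'',m'''$ at θ.

It remains to estimate $\sigma^2(\theta)$. By (7), $\max_i|Y_i|\le n^{3/7}$ with probability tending to one, and

$$E(Y^4;|Y|\le n^{3/7})=O(n^{5/7}),\qquad E(Y^2;|Y|>n^{3/7})=O(n^{-1/7}).$$

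Apply Lemma A3 to the truncated $Y^2$ and integrate by parts. This shows that $n^{-1}\sum_iY_i^2K_h(x-X_i)$ differs from its expectation by $O_P(n^{-1/7}/h)=o_P(1)$, uniformly in $x$. Its value at $\hat\theta$ thus converges in probability to $(\sigma^2(\theta)+M^2)g(\theta)$. ∎

**EXAMPLE 3.3.** Let $X$ be uniform on $[-1,1]$ and $Y=-X^2+e$. Given $X=x$, let $e=\pm|x|^{-3}$ with probability $x^6/2$ each, and let $e=0$ otherwise. Then $\sigma^2\equiv1$ and $P(|e|>t)=t^{-7/3}/7$ for $t\ge1$.

Take $S_{l,n}\equiv1$, and kernels for which $K_1'$ and $K_2$ are nonzero almost everywhere on $[-1,1]$. The points $-X_i/v\in[-1,1]$ with $e_i\ne0$ converge to a Poisson process $\{Z_j\}$ with intensity $\frac12z^6dz$, of total mass $1/7$. The contribution of $-X_i^2$ to $W_n^L(1)$ has variance $O(v^4)$. By (4),

$$\big(n^{2/7}(\hat\theta-\theta),\,n^{3/7}(\hat M-M)\big)\ \xrightarrow{\mathcal L}\ \sum_j\xi_j|Z_j|^{-3}\big(K_1'(Z_j),\,2K_2(Z_j)\big),$$

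with independent random signs $\xi_j$. Each coordinate is nonzero with probability at most $1-e^{-1/7}<0.14$. Both are nonzero with probability at least $e^{-1/7}/7>0.12$. The coordinates are therefore neither normal nor independent.

This example concerns one estimator only. To deal with all procedures we return to general $k$ and equip $\mathcal Q$ with the metric

$$d(P,P'):=\|P-P'\|+\|m_P-m_{P'}\|_k,$$

where $\|\cdot\|$ is the total variation norm. The functionals (3) are $d$-continuous. We write $U(P,\delta)$ for an open ball. Let $\mathcal Q_0$ be the set of $P\in\mathcal Q$ for which $Y$ is bounded and both inequalities in (2) are strict. It contains the law of $Y=-X^2\pm1$.

**LEMMA 3.4.** (a) *The space $(\mathcal Q,d)$ is complete, and $\mathcal Q_0$ is dense in it.*

(b) *Let $G\subset\mathcal Q$ be nonmeagre. Then there are $P^*\in\mathcal Q_0$ and $\delta>0$, with $\|m_{P^*}-m_0\|_k+3\delta<1/4$, such that $G$ is dense in $U(P^*,3\delta)$, and such that every countable cover of $G$ has a member that is dense in a nonempty open subset of $U(P^*,\delta)$.*

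**Proof.** (a) A Cauchy sequence $P_j$ has a total variation limit $P$, and $m_{P_j}$ has a $C^k$ limit $m$. The tail bound passes to $P$. As $q>2$, it also makes $Y^2$ uniformly integrable. Hence $\int\varphi(x)y^l\,dP_j\to\int\varphi(x)y^l\,dP$ for $l=1,2$ and bounded measurable φ. It follows that $m_P=m$ and $E_P(Y^2\mid X)=1+m(X)^2$, so $P\in\mathcal Q$.

For density, take $P\in\mathcal Q$ with regression function $m$. Fix $\tau\in(0,1)$, let $\varepsilon>0$ be small compared with τ, and put $\tilde m:=m+\varepsilon(m_0-m)$. Choose $R\ge3$ such that $E(Y^2;|Y|>R\mid X=x)\le\varepsilon$ outside a set of $x$ of probability less than τ. On that exceptional set, replace the conditional law by equal atoms at $\tilde m(x)\pm1$.

For the other $x$, keep $1-\tau$ times the restriction of the conditional law to $[-R,R]$. To reach mass 1, mean $\tilde m$ and variance 1, we must add a measure whose moments of orders $0,1,2$ are

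$$\tau+O(\varepsilon),\qquad\tau m+O(\varepsilon),\qquad\tau(1+m^2)+O(\varepsilon).$$

Two equal atoms at points $m(x)\pm1+O(\varepsilon/\tau)\in(-3,3)$ achieve this. For $t\ge3$ the new tail probability is at most $1-\tau$ times the old one. So the new law is in $\mathcal Q_0$, and its distance from $P$ is $O(\tau)$.

(b) By Theorem A1 there is a nonempty open set $U$ such that $G\cap V$ is nonmeagre for every nonempty open $V\subset U$. Choose $P^*\in U\cap\mathcal Q_0$, and then δ so small that the stated inequality holds and $U(P^*,3\delta)\subset U$. The last assertion holds because $G\cap U(P^*,\delta)$ is not a countable union of nowhere dense sets. ∎

The next proposition is where the exponent $q$ enters. It produces a line of measures, a short segment of which lies in the model and leaves the regression function unchanged. Further out, the same line passes within $\varepsilon/n$ of a law of the model with a very different value of ψ.

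**PROPOSITION 3.5.** *Given $\delta,\varepsilon,D>0$, there are $s_0\in(0,\frac12)$ and $C<\infty$ with the following property. Let $P\in\mathcal Q_0$ satisfy $\|m_P-m_0\|_k+\delta<1/4$. For all large $n$ there are measures*

$$P_{n,u,s}=P_{n,u,0}+s\,\nu_n,\qquad u\in[0,1],\ s\in\mathbb C,$$

*such that, with $\Delta:=\big([0,\frac12]\times[0,s_0]\big)\cup\big([0,1]\times\{0\}\big)$:*

(i) *for $(u,s)\in\Delta$ we have $P_{n,u,s}\in\mathcal Q_0$, $P_{n,u,s}\ll P_{n,0,0}$ and $d(P_{n,u,s},P)\le u\delta+Cv$;*

(ii) *on Δ the value $\psi(P_{n,u,s})=:\psi_n(u)$ does not depend on $s$, $\psi_n(0)=\psi(P)$, and*
$$\psi_n(u')-\psi_n(u)\ge(u'-u)Dr_n\qquad(0\le u\le u'\le1);$$

(iii) *$n\|\nu_n\|\le C$, and $n\|P_{n,u,1-u}-P_{n,1,0}\|\le\varepsilon$ for all $u\in[0,1]$.*

**Proof.** *Step 1: constants.* Let χ be a smooth function supported in $[-1,1]$ and equal to 1 on $[-\frac12,\frac12]$. Put

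$$b(z):=3D(1+z)\chi(z/w),\qquad B:=\sup|b|.$$

Since $\sup|b^{(k)}|=O(w^{1-k})$, we can fix $w\ge1$ with $\sup|b^{(k)}|\le\delta$. Next put $A:=2wB/\varepsilon$. Finally choose $a\in(0,A)$ and $s_0\in(0,\frac12)$ so small that

$$B(a+s_0A)<1,\qquad wB\,(a^{q-1}+s_0A^{q-1})<\eta. \tag{8}$$

None of these constants depends on $P$ or $n$.

*Step 2: the measures.* Write $m:=m_P$. Let $x_0:=0$ if $\psi=m(0)$, and $x_0:=\theta(P)$ otherwise. Put $H:=v^{-k}$, and note that

$$nv^{2k+1}=1,\qquad H^q=n. \tag{9}$$

We alter $P$ only on the window $|x-x_0|\le wv$, which has probability $wv$. For $x$ in the window abbreviate $b=b((x-x_0)/v)$, and write $[y]$ for the unit mass at $y$. Give the residual $Y-m(x)$ the conditional measure

$$\begin{aligned}(1-\pi)\rho_x&+v^{2k}\left\{[0]+\sum_\pm\frac{B\pm(u+s)b}{2a}\,[\pm aH]+\sum_\pm\frac{s_0B\mp sb}{2A}\,[\pm AH]\right\}\\&+\frac{u^2b^2v^{4k}}{2a^2}\big([aH]+[-aH]-2[0]\big).\end{aligned} \tag{10}$$

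Here $\pi:=v^{2k}(1+B/a+s_0B/A)$, and $\rho_x$ is the conditional law of $c\,(Y-m(x))$ under $P$, where $c>0$ is defined by

$$(1-\pi)c^2+B(a+s_0A)=1.$$

For large $n$ we have $c<1$. This defines $P_{n,u,s}$, which is affine in $s$.

The measure (10) has mass 1, first moment $uv^kb$ and second moment $1+u^2v^{2k}b^2$. For $(u,s)\in\Delta$ and large $n$ it is nonnegative, and it is absolutely continuous with respect to its value at $u=s=0$. So $P_{n,u,s}$ is then a law with conditional variance 1 and regression function

$$m_u(x)=m(x)+uv^kb((x-x_0)/v).$$

For large $n$ we have $\|m_u-m\|_k\le u\delta$, and always $\|P_{n,u,s}-P\|\le2wv$.

*Step 3: the tail.* Apart from the four atoms $\pm aH,\pm AH$, all these laws have $|Y|\le t_1$ for some $t_1\ge3$ independent of $n$. For $3\le t\le t_1$, the quantity $t^qP(|Y|>t)$ increases by at most $t_1^qwv=o(1)$.

For $t>t_1$, Markov's inequality on the four atoms gives

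$$t^qP_{n,u,s}(|Y|>t)\le wv^{2k+1}\left\{\Big(\frac Ba+o(1)\Big)(aH+2)^q+\frac{s_0B}A(AH+2)^q\right\}.$$

By (9) the right-hand side tends to $wB(a^{q-1}+s_0A^{q-1})$, which is less than η by (8). This proves (i) for any $C\ge2w$.

*Step 4: the functional.* For $\psi=m(0)$, assertion (ii) follows from $b(0)=3D$. In the other cases $k\ge3$. On $|x-x_0|\le wv/2$ we have $m_u'=m'+3Duv^{k-1}$. As $v^{k-1}=o(v)$, the maximizer $\theta_u$ of the strictly concave function $m_u$ lies in this interval, and $\theta_u\ge x_0$. Since $|m''|\le9/4$,

$$\theta_{u'}-\theta_u\ge\tfrac43D(u'-u)v^{k-1}.$$

For the size,

$$m_{u'}(\theta_{u'})\ge m_{u'}(\theta_u)\ge m_u(\theta_u)+3D(u'-u)v^k.$$

*Step 5: the norms.* By (9) and (10), $n\|\nu_n\|\le wB(1/a+1/A)$. The measures $P_{n,u,1-u}$ and $P_{n,1,0}$ have the same value of $u+s$. They differ only in the atoms $\pm AH$ and in the last term of (10). Hence

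$$n\|P_{n,u,1-u}-P_{n,1,0}\|\le wB/A+O(v^{2k})\le\varepsilon.\qquad∎$$

Expanding the product around the probability measure $P_{n,1,0}$, we obtain from (iii)

$$\|P_{n,u,1-u}^n-P_{n,1,0}^n\|\le(1+\varepsilon/n)^n-1\le2\varepsilon\qquad(\varepsilon\le1). \tag{11}$$

The measure $P_{n,u,1-u}$ is in general only a signed measure. The following lemma transfers information to it.

**LEMMA 3.6.** *Let $Q_{j,s}=Q_{j,0}+s\nu_j$ be probability measures for $0\le s\le s_0$, where $s_0>0$, and let $n_j\|\nu_j\|\le C$.*

(a) *Let $\varphi_j$ be statistics with $|\varphi_j|\le1$, and put $f_j(s):=\int\varphi_j\,dQ_{j,s}^{n_j}$. If $f_j(s)\to\gamma$ for every $s\in[0,s_0]$, then $f_j\to\gamma$ uniformly on $[0,1]$.*

(b) *Let $Z_j$ be real statistics. Suppose that, for each $s\in[0,s_0]$, their laws under $Q_{j,s}^{n_j}$ are tight and have only normal limit points. Then, along a subsequence, these laws converge for all $s\in[0,s_0]$ to a limit that does not depend on $s$.*

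**Proof.** Each $f_j$ is a polynomial, and

$$|f_j(s)|\le(1+C|s|/n_j)^{n_j}\le e^{C|s|}\qquad(s\in\mathbb C).$$

So (a) follows from Vitali's theorem (Theorem A2).

For (b), apply this bound to $\varphi_j=\exp(\mathrm iyZ_j)$. By Montel's theorem and a diagonal argument, there is a subsequence along which these polynomials converge, for every rational $y$, to entire functions $F_y$ with $|F_y(s)|\le e^{C|s|}$. By tightness the laws converge for each $s\in[0,s_0]$. On this interval we thus have

$$F_y(s)=\exp\big(\mathrm i\lambda(s)y-\tau(s)y^2/2\big).$$

Put $G_y:=F_yF_{-y}$. For each positive integer $\ell$, the identity $G_{\ell y}=G_y^{\ell^2}$ holds on $[0,s_0]$, and hence on $\mathbb C$. Therefore $|G_y(s)|\le e^{2C|s|/\ell^2}$ for all $\ell$. By Liouville's theorem $G_y$ is constant. It follows that τ is constant and that $F_y$ has no zeros.

By Theorem A2, $F_y(s)=e^{\alpha+\beta s}$ for some complex $\alpha,\beta$. The identity

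$$F_{\ell y}=F_y^\ell\,\exp\big(-\tau(\ell^2-\ell)y^2/2\big)$$

also extends to $\mathbb C$. The growth bound for $F_{\ell y}$ then gives $\ell|\beta|\le C$ for every $\ell$. Thus $\beta=0$, and every $F_y$ is constant. ∎

We can now prove the lower bounds. By Lemma 3.4 (a) and Baire's theorem, the complement of a meagre subset of $\mathcal Q$ is dense, and in particular nonempty.

**THEOREM 3.7.** *Let $(\psi,r_n)$ be as in* (3), *and let $C_n$ be any sequence of closed confidence intervals. The set of $P\in\mathcal Q(k,\eta)$ at which $C_n$ has property* (E) *is meagre.*

**Proof.** Put $c_n(P):=P^n(\psi(P)\in C_n)$. For fixed $n$, the map $P\mapsto P^n$ is continuous in total variation. Since $C_n$ is closed, Fatou's lemma shows that $c_n$ is upper semicontinuous. It is continuous at every $P$ under which $\psi(P)$ is almost surely not an endpoint of $C_n$.

Suppose that the set in question is nonmeagre. Then there are a rational $\varepsilon\in(0,1)$ and positive integers $\Gamma,N$ for which the set $G$ of laws satisfying (E) and

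$$c_n(P)\ge\tfrac12+2\varepsilon,\qquad P^n(|C_n|>\Gamma r_n)\le\varepsilon\qquad(n\ge N) \tag{12}$$

is nonmeagre. Take $P^*$ and δ from Lemma 3.4 (b). Condition (12) defines a closed set, so it holds throughout $U(P^*,3\delta)$.

Apply Proposition 3.5 with these $\delta,\varepsilon$ and with $D=3\Gamma$. This fixes $s_0$ and $C$ for the rest of the proof.

Let $j\ge1$. Since the coverage converges on $G$, the sets

$$\{P:\ |c_n(P)-\gamma|\le1/j\ \text{ for all }n\ge N'\},\qquad\gamma\in\mathbb Q\cap[0,1],\ N'\ge N,$$

cover $G$. One of them, with parameters $\gamma_j$ and $N_j$, is dense in a nonempty open set $V_j\subset U(P^*,\delta)$. Choose $P_j\in V_j\cap\mathcal Q_0$ and form the measures of Proposition 3.5 from $P_j$. By (i), we can fix $n_j\ge N_j$ so large that

$$R_j:=P_{n_j,1,0}\in U(P^*,3\delta),$$

and that $P_{n_j,u,s}\in V_j$ for all $s\in[0,s_0]$ and all sufficiently small $u\ge0$.

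Under $P_{n_j,0,0}^{n_j}$ the laws of the endpoints of $C_{n_j}$ have only countably many atoms, and $\psi_{n_j}$ is strictly increasing. So among these small $u$ we can choose $u_j\le\frac12$ such that $t_j:=\psi_{n_j}(u_j)$ is not one of the atoms.

Put $Q_{j,s}:=P_{n_j,u_j,s}$ and $f_j(s):=Q_{j,s}^{n_j}(t_j\in C_{n_j})$. For $s\in[0,s_0]$ we have $f_j(s)=c_{n_j}(Q_{j,s})$. By the absolute continuity in (i), $Q_{j,s}$ is a continuity point of $c_{n_j}$. Since it lies in $V_j$,

$$|f_j(s)-\gamma_j|\le1/j\qquad(0\le s\le s_0).$$

Pass to a subsequence with $\gamma_j\to\gamma$. By (12), $\gamma\ge\frac12+2\varepsilon$. Lemma 3.6 (a) gives $f_j(1-u_j)\to\gamma$, and (11) then yields

$$R_j^{n_j}(t_j\in C_{n_j})\ge\tfrac12-o(1).$$

By (12), under $R_j$ the interval also covers $\psi(R_j)$ with probability at least $\frac12+2\varepsilon$. It therefore covers both points with probability at least $2\varepsilon-o(1)$. By (ii) these points are at least $\frac32\Gamma r_{n_j}$ apart. This contradicts the second inequality in (12). ∎

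**THEOREM 3.8.** *Let $(\psi,r_n)$ be as in* (3), *and let $T_n$ be any sequence of estimators. The set of $P\in\mathcal Q(k,\eta)$ at which $T_n$ has property* (L) *or property* (N) *is meagre.*

**Proof.** Let ξ be an independent standard exponential variable. The interval $T_n\pm\ell\xi r_n$ has coverage $E\exp(-|T_n-\psi(P)|/(\ell r_n))$. If (L) holds at $P$, this converges, and the limit exceeds $1/2$ for some positive integer $\ell$. By Theorem 3.7, the set where (L) holds is contained in a countable union of meagre sets.

For (N), let $\Lambda_n(P)$ be the law of $(T_n-\psi(P))/r_n$. It is continuous in $P$ for the Prokhorov metric. Let $e_n(P)$ be its distance from the closed set of normal laws, point masses included. Then $e_n$ is continuous, and (N) implies $e_n(P)\to0$.

Suppose that (N) holds on a nonmeagre set. For some positive integer Γ, the set $G$ of laws satisfying (N) and

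$$\Lambda_n(P)([-\Gamma,\Gamma])\ge0.9\qquad\text{for all }n \tag{13}$$

is nonmeagre. Take $P^*$ and δ from Lemma 3.4 (b). The closed condition (13) holds throughout $U(P^*,3\delta)$. Apply Proposition 3.5 with this δ, with $\varepsilon=0.1$ and with $D=2\Gamma+2$.

For each $j$, the closed sets $\{P:e_n(P)\le1/j\text{ for all }n\ge N'\}$ cover $G$. One of them contains a nonempty open set $V_j\subset U(P^*,\delta)$. As before, choose $P_j\in V_j\cap\mathcal Q_0$ and then $n_j$ so large that $e_{n_j}\le1/j$ on $V_j$ and

$$Q_{j,s}:=P_{n_j,0,s}\in V_j\quad(0\le s\le s_0),\qquad R_j:=P_{n_j,1,0}\in U(P^*,3\delta).$$

Put $Z_j:=(T_{n_j}-\psi(P_j))/r_{n_j}$. For $s\in[0,s_0]$, its law under $Q_{j,s}$ is within $2/j$ of a normal law. By (13), for large $j$ that normal law gives mass at least $0.8$ to $[-\Gamma-1,\Gamma+1]$, so its mean and variance are bounded. Thus Lemma 3.6 (b) applies, and we pass to the subsequence it provides.

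Take a continuous φ with $1_{[-\Gamma,\Gamma]}\le\varphi\le1_{[-\Gamma-1,\Gamma+1]}$. The integrals $\int\varphi(Z_j)\,dQ_{j,s}^{n_j}$ converge to the same number $\gamma\ge0.9$ for all $s\in[0,s_0]$. By Lemma 3.6 (a) they do so for $s=1$ as well. By (11),

$$R_j^{n_j}(|Z_j|\le\Gamma+1)\ge0.7-o(1).$$

On the other hand, (13) at $R_j$ and (ii) give $R_j^{n_j}(Z_j\ge\Gamma+2)\ge0.9$. This is a contradiction. ∎

**COROLLARY 3.9** (The threshold for location and size of the peak). *Let $(\psi,r_n)$ be $(\theta,n^{-2/7})$ or $(M,n^{-3/7})$, let $p\ge0$, and put $\mathcal P_p:=\{P\in\mathcal P:E|Y|^{2+p}<\infty\}$. The following are equivalent:*

(a) *$p\ge1/3$;*

(b) *some sequence of estimators has property* (L) *at every $P\in\mathcal P_p$;*

(c) *some sequence of estimators has property* (N) *at every $P\in\mathcal P_p$;*

(d) *some sequence of intervals has property* (E) *at every $P\in\mathcal P_p$.*

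*If the moment condition is replaced by $P(|Y|>t)=o(t^{-7/3})$, then* (b)–(d) *are true. If it is replaced by $\limsup_{t\to\infty}t^{7/3}P(|Y|>t)\le\eta$, for any $\eta>0$, then they are false.*

**Proof.** A finite moment of order $7/3$ implies (7), so Theorem 3.2 gives the positive assertions. In the remaining cases the class contains $\mathcal Q(3,\eta)$, and Theorems 3.7 and 3.8 apply. ∎

**Remarks 3.10.** (i) The obstruction concerns exact limits, and we give no lower bound on the size of the oscillations. By (4) and Chebyshev's inequality, conservative intervals of lengths $O(n^{-2/7})$ and $O(n^{-3/7})$ still exist on $\mathcal Q(3,\eta)$.

(ii) The negative assertions of Corollary 3.9 do not extend to slower rates. If $a_n\to\infty$ and ξ is an independent standard normal variable, then by Proposition 3.1 the estimator $\hat\theta+a_nn^{-2/7}\xi$ is asymptotically normal at the rate $a_nn^{-2/7}$ on all of $\mathcal P$. The same device works for $M$.

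(iii) It matters that the error law may vary with $x$. If $Y=m(X)+\sigma(X)e$ with $e$ independent of $X$, the Lindeberg condition for (4) follows from $Ee^2<\infty$.

As a by-product, we can also settle the condition $p>1/k$ in Theorem 3.3 and Corollary 3.4 of Ziegler (2004).

**THEOREM 3.11** (The threshold at a fixed point). *Let $k\ge2$, $p\ge0$, $\psi=m(0)$ and $r_n=n^{-k/(2k+1)}$. Consider all laws with $E|Y|^{2+p}<\infty$ for which $m$ and $g$ are $C^k$ near $0$, $g(0)>0$, and $\sigma^2$ is continuous and positive at $0$. For each of* (L), (N) *and* (E), *a procedure having that property at all these laws exists if and only if $p\ge1/k$.*

**Proof.** For $p<1/k$ the class contains $\mathcal Q(k,\eta)$, and Theorems 3.7 and 3.8 apply.

For $p\ge1/k$, let $\hat m$ be the Nadaraya–Watson estimator with bandwidth $v$ and a bounded, compactly supported kernel $K$ with integral 1 whose moments of orders $1,\dots,k$ vanish. Put $\zeta_i:=v^k(Y_i-m(0))K(-X_i/v)$. Then

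$$\frac{\hat m(0)-m(0)}{r_n}=\frac{\sum_i\zeta_i}{g(0)+o_P(1)},\qquad nE\zeta_1\to0,\qquad nE\zeta_1^2\to\sigma^2(0)g(0)\int K^2.$$

Since $E(Y^2;|Y|>t)=o(t^{-1/k})$, every Lindeberg sum is $v^{-1}o(v)=o(1)$. This gives (L) and (N).

The Lindeberg condition also implies that $\sum_i\zeta_i^2$ converges in probability to the limiting variance. Replacing $m(0)$ by $\hat m(0)$ changes $(\sum_i\zeta_i^2)^{1/2}$ by $o_P(1)$. As $g(0)$ is estimated consistently, studentization gives (E). ∎

## APPENDIX: CATEGORY, ENTIRE FUNCTIONS AND A MAXIMAL INEQUALITY

A set is *meagre* if it is a countable union of nowhere dense sets. We call a set *dense in $V$* if its closure contains $V$. The first result consists of the category theorems of Baire and Banach; see Oxtoby (1980), Chapters 9 and 16. Separability is not needed.

**A1. THEOREM.** *In a complete metric space the complement of a meagre set is dense. If $G$ is nonmeagre, there is a nonempty open set $U$ such that $G\cap V$ is nonmeagre for every nonempty open $V\subset U$.*

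The next result collects theorems of Montel, Vitali and Hadamard; see Titchmarsh (1939), Chapters V and VIII.

**A2. THEOREM.** *A locally bounded sequence of entire functions has a locally uniformly convergent subsequence. If the sequence converges at each point of a nondegenerate real interval, it converges locally uniformly on $\mathbb C$. An entire function $F$ without zeros and with $|F(s)|\le e^{C|s|}$ has the form $e^{\alpha+\beta s}$.*

The last result is Theorem 2.14.1 of van der Vaart and Wellner (1996), applied to the class of functions $\zeta(y)1\{x\le u\}$, $u\in\mathbb R$.

**A3. LEMMA.** *There is a universal constant $C$ such that, whenever $E\zeta(Y)^2<\infty$,*

$$E\sup_u\left|\sum_{i=1}^n\Big(\zeta(Y_i)1\{X_i\le u\}-E\big[\zeta(Y)1\{X\le u\}\big]\Big)\right|\le C\sqrt{nE\zeta(Y)^2}.$$
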